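# The price of equilibrium in a random two-agent Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two agents assign their jobs to $n$ common machines, at independent mean-one exponential costs. We ask how much they lose by adopting the Equilibrium Assignment, a discrete Kalai–Smorodinsky solution, in place of the assignment of minimum total cost. If they own different fixed positive fractions of the jobs, the loss tends to an explicit positive constant. If each owns exactly half, the expected loss has order $1/n$, and the loss divided by its mean converges to a chi-squared variable with one degree of freedom. In the latter case, the equilibrium also lowers the variance of each agent's cost, asymptotically by more than 6%.

**Keywords:** competitive assignment; equilibrium; price of fairness; random assignment.

## 1 Introduction

In the *Competitive Assignment Problem* of Felici et al. (2009), two agents own the jobs of an Assignment Problem and each pays for its own jobs only. Their *Equilibrium Assignment* balances the agents' normalised distances from their individual optima. On random instances, they found that it costs little more than the global optimum and gives steadier individual costs. Their Table 3 contains a further regularity, which they do not discuss: after normalisation by the cost range, the extra cost is almost exactly proportional to $1/n$. We ask what law governs this extra cost.

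The efficiency lost by a fair solution is known as the *price of fairness* (Bertsimas et al., 2011). Worst-case bounds for Kalai–Smorodinsky solutions are known in subset sum and scheduling problems (Nicosia et al., 2017; Agnetis et al., 2019). With random data, Glazner and Leshem (2026) study max-min allocations, and Bennett et al. (2026) find the limiting assignment cost under a colour constraint.

For a single agent, the random optimum tends to $\zeta(2)$ (Aldous, 2001). Its mean is known exactly, even with unequal row rates (Wästlund, 2005a), and its variance is asymptotic to $4(\zeta(2)-\zeta(3))/n$ (Wästlund, 2005b). Mordant (2026) proved a central limit theorem for uniform costs.

These results describe one optimal value at a time. The equilibrium couples several problems on the same matrix, including sequential ones whose values are discontinuous in the data. Moreover, for equal agents its price is smaller than the fluctuations of the optimum by a factor $\sqrt n$. We know of no earlier analysis of this price.

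For exponential costs, we

- determine the limiting equilibrium for any fixed proportion of jobs, and show that its price vanishes only for equal shares (Proposition 8)
- prove, for equal agents, that the global optimum, its split between the agents and the four extreme costs are jointly asymptotically normal (Proposition 7)
- prove, for equal agents, that the equilibrium reduces the variance of each agent's cost (Proposition 11)
- prove, for equal agents, that the price has mean of order $1/n$ and a chi-squared limit law (Proposition 12, the main result).

Section 2 fixes the notation. Section 3 studies the efficient points of a random instance and Section 4 the equilibrium. Section 5 returns to the published experiments, and Section 6 lists what remains open.

## 2 Problem statement

Jobs are the rows, and machines the columns, of an $n\times n$ matrix of independent mean-one exponential costs $c_{ij}$. Agents A and B own $n_A$ and $n_B=n-n_A$ rows, and pay $c_A(x)$ and $c_B(x)$ in an assignment $x$. Let $c_A^*$ be the optimum of A alone, and $c_{A|B}$ its optimum on the machines left free by the optimum of B. Put
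$$r_A(x)=\frac{c_A(x)-c_A^*}{c_{A|B}-c_A^*},$$
and define $c_B^*$, $c_{B|A}$ and $r_B$ symmetrically.

An *Equilibrium Assignment* $x^E$ is any assignment minimising $\max\{r_A,r_B\}$. A minimiser $x^K$ over the assignment polytope is the Kalai–Smorodinsky solution. It is undominated in the polytope and has $r_A=r_B$ (Felici et al., 2009, Sections 4.2–4.3).

Write $T=c_A+c_B$ for the total cost and $X=c_A-c_B$ for the *imbalance*. For $\theta>0$, let $x_\theta$ be the efficient solution minimising $\theta c_A+c_B$. The limits $x_0$ and $x_\infty$ have costs $(c_{A|B},c_B^*)$ and $(c_A^*,c_{B|A})$, and $x_1$ is the global optimum. The *price of equilibrium* is
$$\Pi=T(x^E)-T(x_1).$$

Near the global optimum we use the concave function $F(h)=\min_x\{T(x)+hX(x)\}$, which corresponds to $\theta=(1+h)/(1-h)$. The imbalance of its minimiser is $X_h=F'(h)$. Two constants recur:
$$\sigma^2=4\zeta(2)-4\zeta(3)=1.7715\ldots,\qquad \tau^2=4\zeta(3)-\zeta(2)^2=2.1024\ldots$$

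The letters $\delta$ and $C$ denote positive constants that may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$. We write $Y=\tilde O(y)$ if $|Y|\le y\log^Cn$ w.o.p. All costs are bounded by the sum of the matrix entries, so such bounds pass to their moments. We omit integer roundings.

## 3 Pareto optimality in random instances

### 3.1 Structure of an efficient solution

Dividing row $i$ by $\gamma_i$ gives it exponential entries of rate $\gamma_i$. If the two agents have rates $\gamma_A$ and $\gamma_B$, the optimum of the scaled matrix is $x_\theta$ with $\theta=\gamma_B/\gamma_A$. We generate this matrix together with a dual solution.

The idea is not new. The tree below is that of Caracciolo et al. (2026), and the exponential spacings go back to Nair et al. (2005). The change of variables and the use of the matrix-tree theorem follow Mordant (2026) and D'Ambrosio (2026). We give a proof because we need unequal rates.

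Let $\xi_1=0$, and let $\xi_i$ ($i\ge2$), $\xi_i'$ and $e_{ik}$ be independent exponentials of rate $\gamma_i$. Put
$$N(t)=\#\{i:\xi_i\le t\},\qquad p_i=\int_0^{\xi_i}\frac{dt}{N(t)},\qquad u_i=\int_0^{\xi_i+\xi_i'}\frac{dt}{N(t)}.$$
Independently for each $i$, choose $f(i)$ uniformly among the $N_i=N(\xi_i+\xi_i')$ indices $k$ with $\xi_k\le\xi_i+\xi'_i$. The *orbit* of $i$ is $i,f(i),f(f(i)),\ldots$ Let $Z$ be the orbit of 1, and let $\mathcal T$ be the event that every orbit contains 1.

Call *tight* the cells $(i,f(i))$ and the cells $(i,i)$ with $i\ge2$. Set $\tilde c_{ik}=u_i-p_k$ on tight cells, and $\tilde c_{ik}=(u_i-p_k)_++e_{ik}$ elsewhere. The *reduced cost* $\tilde c_{ik}-u_i+p_k$ is then zero on tight cells and $(p_k-u_i)_++e_{ik}$ on the others.

**Proposition 1:** *We have $\Pr(\mathcal T\mid\xi,\xi')=1/n$. Given $\mathcal T$, the matrix $\tilde c$ with its columns in uniformly random order has independent exponential entries, of rate $\gamma_i$ in row $i$. The optimum of $\tilde c$ sends $i$ to $f(i)$ if $i\in Z$, and to $i$ otherwise.*

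**Proof:** Order the indices by increasing $\xi$. Then $f(i)$ is uniform on $\{1,\ldots,N_i\}$, with $N_i\ge i$. Let $P$ be this transition matrix. By the matrix-tree theorem, the probability of $\mathcal T$ is the principal minor of $I-P$ on $\{2,\ldots,n\}$.

By Cramer's rule, the ratio of the minors on $\{j,\ldots,n\}$ and $\{j+1,\ldots,n\}$ is the probability that the chain started at $j$ reaches $\{1,\ldots,j-1\}$ before returning to $j$. The chain's next visit to $\{1,\ldots,j\}$ is uniform, so the ratio is $1-1/j$. The product of these ratios is $1/n$.

On $\mathcal T$, the set $Z$ is the only cycle of $f$, and the tight cells form a spanning tree on the rows and columns. The stated assignment uses only tight cells, so it is optimal.

The shuffled matrix determines all the data. Indeed, shifting along the path from $j$ to 1 shows that the optimum without row 1 and column $j$ costs $p_j$ plus a constant. This determines $p$, then $u_i=\min_k(\tilde c_{ik}+p_k)$, then the tree and the column labels. It therefore suffices to compute the density for one $f$ and one column order.

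Put $H(u)=\sum_k(u-p_k)_+$, so that $\xi_i=H(p_i)$ and $\xi_i+\xi_i'=H(u_i)$. This change of variables is triangular, with Jacobian $(n-1)!\prod N_i$. The Jacobian cancels the probabilities $n/\prod N_i$ of $f$ and $1/n!$ of the order. The map from $(p,u)$ to the tight entries is unimodular. Finally, $H(u_i)$ plus the $e_{ik}$ of the non-tight cells of row $i$ equals $\sum_k\tilde c_{ik}$.

Hence the density on the image is $\prod_{i,k}\gamma_ie^{-\gamma_i\tilde c_{ik}}$. Both laws have mass one, so they coincide. □

Conditioning on $\mathcal T$ preserves the law of $(\xi,\xi',e)$ and multiplies probabilities by at most $n$. We may therefore prove w.o.p. statements for the unconditioned map $f$.

From now on all rates are at most 2, and at least $\delta n$ rows, including row 1, are *fast*, meaning that their rate is at least $\delta$. The estimates are uniform in the other rates. A bar denotes expectation. With $\nu(t)=1+n\min\{t,1\}$, Chernoff bounds give, uniformly in $t$ and $i$,
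$$\bar N\ge\delta\nu,\qquad N-\bar N=\tilde O(\sqrt\nu),\qquad 1/N=\tilde O(1/\nu),\qquad p_i\le u_i=\tilde O\big(1/(n\gamma_i)\big).\tag{1}$$
In particular, every original cost used by $x_\theta$ is $\tilde O(1/n)$. By uniformity, this includes $\theta=0$ and $\theta=\infty$.

Given $\xi$, the values $f(i)$ are independent. Since $\Pr(\xi_i'>1)\ge e^{-2}$ and $\mathbb E[1/\nu(\xi_i')]=\tilde O(1/n)$,
$$\Pr(f(i)=k\mid\xi)\ge\delta/n\ \text{ if }\xi_k\le1,\qquad \Pr(f(i)=k\mid\xi)=\tilde O(1/n)\ \text{ for all }k.\tag{2}$$

### 3.2 Stability

We need a quantitative form of the essential uniqueness theorem of Aldous (2001); see also Chatterjee and Ray (2024).

**Proposition 2:** *The following hold w.o.p., for all $k\ge1$ and $s,\eta\ge0$.*

(i) *Any $k$ orbits cover $\tilde O(\sqrt{kn})$ indices.*

(ii) *An assignment whose cells outside some $s$ rows have total reduced cost at most $\eta$ differs from the optimum in $\tilde O(\sqrt{n(1+s)}+n\eta^{1/4})$ rows.*

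**Proof:** (i) Put $v=\sqrt{kn}\log n$; we may assume $v\le n$. Fix $k$ starting points and reveal their orbits in turn, stopping each when it lands on a visited index. At most $k$ steps land in this way.

Suppose the process lasts $2v$ steps. By (2), the first $v$ steps visit at least $\delta v$ distinct indices with $\xi\le1$, except with probability $e^{-\delta v}$. Each later step then lands on a visited index with conditional probability at least $\delta v/n$. The chance that at most $k$ of the next $v$ steps do so is at most $e^{-\delta v^2/n}$. Both error terms are at most $e^{-\delta k\log^2n}$, which permits a union bound over the $n^k$ choices.

(ii) Simultaneously for all $t$, only $\tilde O(1+n^2t)$ cells have $e_{ik}\le t$. Taking $t=\sqrt\eta/n$ shows that the assignment uses $k=\tilde O(1+s+n\sqrt\eta)$ non-tight cells. View it as a permutation. The indices it moves form at most $k$ segments of orbits, and possibly $Z$. Now apply (i). □

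### 3.3 The limiting frontier

Take bounded weights $w_i$ that vanish outside the fast rows, and put
$$W(t)=\sum_iw_i\mathbf 1\{\xi_i\le t<\xi_i+\xi_i'\},\qquad S=\sum_iw_i(u_i-p_i)=\int_0^\infty\frac WN\,dt.$$
We say that $Y$ is *concentrated at* $\mu$ if $Y-\mu=\tilde O(n^{-1/2})$ and $\|Y-\mu\|_q=O(n^{-1/2})$ for every $q$.

**Proposition 3:** *The sum $S$ is concentrated at $\int\bar W/\bar N$. More precisely,*
$$S=\int_0^\infty\frac{\bar W}{\bar N}\,dt+\sum_{i\ge2}(Y_i-\mathbb EY_i)+\tilde O(1/n),\qquad Y_i=w_i\int_{\xi_i}^{\xi_i+\xi_i'}\frac{dt}{\bar N}-\int_{\xi_i}^\infty\frac{\bar W}{\bar N^2}\,dt.$$

**Proof:** We have $|\bar W|\le C\nu e^{-\delta t}$ and $W-\bar W=\tilde O(\sqrt\nu)$. By (1),
$$\frac WN=\frac W{\bar N}-\frac{\bar W(N-\bar N)}{\bar N^2}+\tilde O(1/\nu).$$
Integrate up to $\log^2n$, beyond which $W=0$ w.o.p. and $\bar W$ is negligible. Row 1 contributes $\tilde O(1/n)$. The other $Y_i$ are independent, and
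$$n|Y_i|\le C\big(1+|w_i|\xi_i'+\log_+(1/\xi_i)\big).$$
This bound has exponential tails, so Bernstein's inequality applies. □

The last bound also lets us compute the limit of $n\operatorname{Var}S$ by dominated convergence.

Define
$$a_\alpha(\theta)=\int_0^\infty\frac{\alpha te^{-t}\,dt}{1-\alpha e^{-t}-(1-\alpha)e^{-\theta t}}.$$
This function decreases strictly from $a_\alpha(0)=\zeta(2)$ to $a_\alpha(\infty)=\mathrm{Li}_2(\alpha)=\sum_j\alpha^j/j^2$. The next statement can also be derived from the exact mean in Wästlund (2005a).

**Proposition 4:** *If $n_A/n\to\alpha\in(0,1)$, then for each $\theta\in[0,\infty]$ the costs of $x_\theta$ converge in probability to $(a_\alpha(\theta),a_{1-\alpha}(1/\theta))$.*

**Proof:** For $0<\theta<\infty$, take $w_i=\gamma_A$ on the rows of A and zero elsewhere. Then
$$c_A(x_\theta)=S+\gamma_A\sum_{i\in A\cap Z}(p_i-p_{f(i)}).\tag{3}$$
The last sum is $\tilde O(n^{-1/2})$ by (1) and Proposition 2(i). A row $i\ge2$ contributes $w_i\gamma_ite^{-\gamma_it}$ to $\bar W$ and $1-e^{-\gamma_it}$ to $\bar N$. Hence $\int\bar W/\bar N=a_{n_A/n}(\theta)+\tilde O(1/n)$.

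The value $c_{A|B}$ is distributed as the optimum of a square exponential matrix of order $n_A$, to which Proposition 3 applies with unit rates and weights.

For $c_A^*$, give row 1 to B and let $\gamma_B\to\infty$ in Proposition 1, with $\gamma_A=1$. The optimal value $\sum_i(u_i-p_i)$ shows that $c_A^*$ has the law of $S$ with $\xi_i=0$ on B. Here $N\ge n_B$, and the proof of Proposition 3 applies with $\nu=n$. Agent B is symmetric. □

### 3.4 Fluctuations of efficient points

In this subsection $n_A=n_B=n/2$. Let $\varepsilon_i=1$ on A and $\varepsilon_i=-1$ on B. The problem $F(h)$ has rates $\gamma_i=1/(1+h\varepsilon_i)$, and an assignment $x$ has reduced cost $\rho(x)=T(x)+hX(x)-F(h)$. Taking $w_i=\gamma_i\varepsilon_i=(\varepsilon_i-h)/(1-h^2)$ gives
$$X(x)=S+\frac1{1-h^2}\sum_i\varepsilon_i(p_i-p_{x(i)})+O(\rho(x)).\tag{4}$$

Suppose $|h|\le n^{-0.02}$. For w.o.p. statements we may draw the $\varepsilon_i$ as independent fair signs, since they are balanced with probability at least $\delta/\sqrt n$. Given $(\xi,\xi',f)$ they remain independent, with means $\tilde O(|h|)$ by Bayes' rule. There are at most $n^2$ orbit segments without repetitions, each of length $\tilde O(\sqrt n)$. By Hoeffding's inequality, all of them satisfy
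$$\sum_{i\in\text{segment}}\varepsilon_i(p_i-p_{f(i)})=\tilde O(n^{-3/4}+|h|n^{-1/2}).\tag{5}$$

**Proposition 5:** *Let $n_A=n_B$.*

(i) *The values $T(x_1)$ and $c_{A|B}$ are concentrated at $\zeta(2)$, and $c_A^*$ at $\mathrm{Li}_2(1/2)$. Moreover,*
$$n\operatorname{Var}T(x_1)\to\sigma^2,\qquad n\operatorname{Var}c_{A|B}\to2\sigma^2,\qquad \limsup n\operatorname{Var}c_A^*\le0.63.$$

(ii) *Uniformly for $0<\theta\le n^{-0.02}$, we have $c_A(x_\theta)=\zeta(2)+\tilde O(\theta+n^{-1/2})$ and $n\operatorname{Var}c_A(x_\theta)\to2\sigma^2$.*

(iii) *Uniformly for $|h|\le n^{-0.02}$, the imbalance $X_h$ is concentrated at its mean, and*
$$\mathbb EX_h=-\sigma^2h/2+O(h^2)+o(n^{-1/2}),\qquad n\operatorname{Var}X_h\to\tau^2.$$

**Proof:** (i) Concentration follows as in Proposition 4. The first two variances are those of Wästlund (2005b).

For $c_A^*$, put $Y=nY_i/2$ for a row of A, so that $n\operatorname{Var}c_A^*\to2\operatorname{Var}Y$. With $v=e^{-t}$, let
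$$\kappa(t)=\int_t^\infty\frac{e^{t-s}\,ds}{2-e^{-s}}=-\frac{\log(1-v/2)}v.$$
Integration by parts gives
$$\mathbb E\operatorname{Var}(Y\mid\xi_i)=\mathbb E\,\kappa(\xi_i+\xi_i')^2,\qquad \mathbb E[Y\mid\xi_i=t]=\Big(1-\frac v2\Big)\kappa(t)-\frac t{4e^t-2}.$$
The series of $\kappa^2$ in $v$ has positive coefficients, starts with $1/4+v/8$, and sums to $\log^22$ at $v=1$. So $\kappa^2\le1/4+v/8+0.106v^2$. Since $\mathbb Ee^{-j(\xi_i+\xi_i')}=(j+1)^{-2}$, the first quantity is at most $0.294$.

In the second quantity, $(1-v/2)\kappa\in[\frac12\log2,\frac12]$ and $t/(4e^t-2)\in[0,\frac18]$. It therefore lies in $[0.22,0.5]$ and has variance at most $0.02$. Thus $2\operatorname{Var}Y\le0.63$.

(ii) Use (3) with rates $(1,\theta)$. By (1), and since B contributes $\tilde O(1+n\theta t)$ to $N(t)$, a step of $f$ from A lands in B with conditional probability $\tilde O(\theta+1/n)$. So $Z$ contains $\tilde O(1+\theta\sqrt n)$ maximal runs of indices of A. The sum in (3) telescopes on each run, and is therefore $\tilde O(1/n+\theta/\sqrt n)$.

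Next, $a_{1/2}(\theta)=\zeta(2)-O(\theta)$. Finally, $nY_i\to0$ in $L^2$ on B, while on A it has the same limit as in the square problem of order $n/2$.

(iii) By (4) and (5), $X_h=S+\tilde O(n^{-0.52})$. The mean of $S$ is $a_{1/2}(\theta)-a_{1/2}(1/\theta)+\tilde O(1/n)$, where $\theta=(1+h)/(1-h)$. The stated expansion follows from
$$a_{1/2}'(1)=-\frac14\int_0^\infty\frac{t^2\,dt}{(e^t-1)^2}=-\frac{\sigma^2}8.$$
As $h\to0$, the variable $n\varepsilon_iY_i$ tends to $\log\frac{e^{\xi+\xi'}-1}{e^\xi-1}$, with $\xi,\xi'$ standard exponentials. This limit exceeds $y$ with probability $y/(e^y-1)$. Its first two moments are therefore $\zeta(2)$ and $4\zeta(3)$. □

So far each problem has been treated separately. To couple them, we replace the discontinuous quantities $X_0$ and $c_{A|B}$ by difference quotients of optimal values:
$$Q_h=\frac{F(h)-F(0)}h=\frac1h\int_0^hX_s\,ds,\qquad Q^A_\theta=\frac{\min(\theta c_A+c_B)-c_B^*}\theta=\frac1\theta\int_0^\theta c_A(x_s)\,ds.$$

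We also write $c_{ij}=\Psi(g_{ij})$, where the $g_{ij}$ are standard normal and $\Psi(z)=-\log\Pr(g_{11}>z)$. Since $\Psi'(z)\le C(1+|z|)\Psi(z)$, we have $\Psi'(g_{ij})=\tilde O(1/n)$ on the cells of any given $x_\theta$.

**Proposition 6:** *Let $n_A=n_B$, $0<|h|\le n^{-0.02}$ and $\theta=n^{-0.02}$. Then $Q_h-X_0$ and $Q^A_\theta-c_{A|B}$ have variance $o(1/n)$.*

**Proof:** Let $(Q,Y)$ be either pair. Minkowski's inequality and Proposition 5 give $\operatorname{Var}Q\le\operatorname{Var}Y+o(1/n)=O(1/n)$.

It suffices to find a $\sigma$-field $\mathcal G$ such that $\mathbb E[Y\mid\mathcal G]$ is constant and $\mathbb E\operatorname{Var}(Q-Y\mid\mathcal G)=o(1/n)$. Indeed, $M=\mathbb E[Q-Y\mid\mathcal G]$ is then uncorrelated with $Y$. Hence $\operatorname{Var}Y+\operatorname{Var}M=\operatorname{Var}Q+o(1/n)$, which forces $\operatorname{Var}M=o(1/n)$.

For the first pair, let $\mathcal G$ be generated by the matrix, and let the ownership $\varepsilon$ be a uniformly random balanced vector. Then $\mathbb E[X_0\mid\mathcal G]=0$. The function $h(Q_h-X_0)$ is concave in $\varepsilon$. It has supergradient $hv$, where $v_i$ is the cost of row $i$ in the minimiser of $F(h)$ minus its cost in $x_1$. Swapping two signs therefore increases it by at most $2|h|(|v_i|+|v_j|)$.

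The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives, for any function $\phi$,
$$\operatorname{Var}\phi\le\frac Cn\sum_{i<j}\mathbb E\big(\phi(\varepsilon^{ij})-\phi(\varepsilon)\big)_+^2,$$
where $\varepsilon^{ij}$ is the swapped vector. So $\mathbb E\operatorname{Var}(Q_h-X_0\mid\mathcal G)\le C\,\mathbb E\|v\|^2$. Now $\rho(x_1)\le h(X_0-X_h)=\tilde O(|h|)$. By Proposition 2, $v$ has $\tilde O(n^{0.995})$ non-zero entries. Each is $\tilde O(1/n)$, so $\mathbb E\|v\|^2=o(1/n)$.

For the second pair, let $\mathcal G$ be generated by the costs of B. These are independent of $c_{A|B}$ by column symmetry. With rates $(1,\theta)$, the assignment $x_0$ has reduced cost at most $c_{A|B}-c_A(x_\theta)$. Propositions 2 and 5 show that
$$x_0\text{ and }x_\theta\text{ differ in }\tilde O(n\theta^{1/4})\text{ rows, for }n^{-1/2}\le\theta\le n^{-0.02}.\tag{6}$$
In the Gaussian coordinates of A, the gradient of $Q^A_\theta-c_{A|B}$ has entries $\pm\Psi'(g_{ij})$ on the cells where these assignments differ, and zero elsewhere. The Gaussian Poincaré inequality completes the proof. □

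**Proposition 7:** *Let $n_A=n_B$, and let $V$ be a fixed linear combination of $T(x_1)$, $X_0$, $c_A^*$, $c_B^*$, $c_{A|B}$ and $c_{B|A}$, centred at its mean. For every real $t$,*
$$\mathbb E\,e^{\mathrm it\sqrt nV}-e^{-t^2n\operatorname{Var}V/2}\to0.$$

**Proof:** By Proposition 6, we may replace $X_0$, $c_{A|B}$ and $c_{B|A}$ by their quotients with parameter $n^{-0.02}$. The gradient of $V$ in $g$ is then a combination of boundedly many vectors, with coefficients $O(n^{0.02})$. Each vector has entries $\Psi'(g_{ij})$ on one agent's cells in some $x_\theta$, and zero elsewhere. Here $\theta\in[n^{-0.02},n^{0.02}]\cup\{0,\infty\}$.

We claim that there is a set of matrices of overwhelming probability with the following property. If two of its members differ in at most $s=n^{0.52}$ rows, then each of these assignments changes in $\tilde O(n^{0.94})$ rows.

Take $n^{-0.24}\le\theta\le1$ and rates $(1,\theta)$, and let both matrices satisfy (1) and Proposition 2. Name them so that their optimal values satisfy $z'\le z$. Over the common rows, the second optimum has reduced cost
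$$z'-z+\tilde O\big(s/(n\theta)\big)\le\tilde O(n^{-0.24})$$
in the first matrix. Proposition 2 gives the claim. For $x_0$, pass through $x_\theta$ with $\theta=n^{-0.24}$, using (6). For $\theta>1$, exchange the agents.

We now use Gaussian interpolation, as in Chatterjee (2009). Let $g^\lambda=\lambda g+\sqrt{1-\lambda^2}\,g'$, where $g'$ is an independent copy of $g$. For smooth Lipschitz $\phi$,
$$\mathbb E[V\phi(V)]=\mathbb E[K\phi'(V)],\qquad K=\int_0^1\nabla V(g)\cdot\nabla V(g^\lambda)\,d\lambda.$$
For fixed $\lambda$, the integrand is a function of the $n$ independent rows of $(g,g^\lambda)$. Within a good set of overwhelming probability, altering $s$ rows changes it by $\tilde O(n^{0.04+0.94-2})=\tilde O(n^{-1.02})$.

Apply the bounded differences inequality to the Hamming distance from a set. It shows that a random point is w.o.p. within $s$ rows of a good point where the integrand is at most its median, and of one where it is at least its median. Hence $\mathbb E|K-\mathbb EK|=o(1/n)$, and $\mathbb EK=\operatorname{Var}V$.

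The characteristic function $\chi$ of $\sqrt nV$ thus satisfies $\chi'(t)=-tn\operatorname{Var}(V)\chi(t)+o(1)$, locally uniformly in $t$. Integrating gives the statement. □

## 4 The price of equilibrium

### 4.1 Agents of different sizes

**Proposition 8:** *Let $n_A/n\to\alpha\in(0,1)$, and put $a(\theta)=a_\alpha(\theta)$ and $b(\theta)=a_{1-\alpha}(1/\theta)$. The costs of $x^E$ converge in probability to $(a(\theta_\alpha),b(\theta_\alpha))$, where $\theta_\alpha$ is the unique root of*
$$\frac{a(\theta)-\mathrm{Li}_2(\alpha)}{\zeta(2)-\mathrm{Li}_2(\alpha)}=\frac{b(\theta)-\mathrm{Li}_2(1-\alpha)}{\zeta(2)-\mathrm{Li}_2(1-\alpha)}.$$
*The limiting price $a(\theta_\alpha)+b(\theta_\alpha)-\zeta(2)$ is positive if and only if $\alpha\ne1/2$. In that case the larger agent pays less, in the limit, than at the global optimum.*

**Proof:** The left side decreases from 1 to 0 and the right side increases from 0 to 1, so the root exists and is unique. By Proposition 4, comparison with $x_{\theta_\alpha}$ bounds both costs of $x^E$ from above. The minimality of $\theta_\alpha c_A+c_B$ at $x_{\theta_\alpha}$ then bounds both from below.

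Passing to the limit in the definition of $x_\theta$ gives $\theta a'+b'=0$. Thus $(a+b)'=(1-\theta)a'$, and $a+b$ has its unique minimum $\zeta(2)$ at $\theta=1$.

At $\theta=1$ the left side equals $1-\zeta(2)(1-\alpha)/(\mathrm{Li}_2(1)-\mathrm{Li}_2(\alpha))$. This increases strictly with $\alpha$, because $\mathrm{Li}_2$ is strictly convex. Hence $\theta_\alpha-1$ has the sign of $\alpha-1/2$. □

In the rest of the section $n_A=n_B$, and we put $h_0=n^{-0.45}$.

### 4.2 Rounding procedure

To transfer results from $x^K$ to $x^E$ we need a rounding error of $o(1/n)$, and we do not try to optimise the exponent. We close tight paths with one cheap cell each, a device also used by D'Ambrosio (2026).

**Proposition 9:** *Let $n_A=n_B$ and $|h|\le h_0$. The following hold w.o.p., uniformly in $h$.*

(i) *Every assignment with $\rho(x)\le n^{-3}$ has $X(x)=X_h+\tilde O(n^{-3/4})$.*

(ii) *Whenever $|y-X_h|\le n^{-0.74}$, some assignment has $\rho(x)\le n^{-1.01}$ and $X(x)=y+O(n^{-1.01})$.*

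**Proof:** (i) Only $\tilde O(1)$ non-tight cells have reduced cost at most $n^{-3}$. The indices moved by $x$ thus form $\tilde O(1)$ orbit segments, and (4) and (5) apply.

(ii) Put $\ell=n^{0.3}$, $m=n^{0.39}$ and $k=n^{0.12}$. Call $i$ *low* if $\xi_i\le1/2$, and *middle* if $1/2<\xi_i\le1$. Split the low indices into $k$ equal groups, and each group into batches of size $m$.

*Step 1: candidate cycles.* In a batch, follow each orbit $j_0,j_1,\ldots$ for $3\ell$ steps. Abandon it if it meets a visited index or a starting point of the batch. By (2), this has conditional probability $\tilde O(m\ell^2/n)=o(1)$. So w.o.p. every batch retains at least $m/2$ disjoint paths.

A *candidate* is a cycle $j_0\to\cdots\to j_s\to j_0$ on a retained path, with $\ell\le s\le2\ell$ and $j_s$ middle. Its only non-tight cell is $(j_s,j_0)$, whose reduced cost is $e_{j_sj_0}$ because $u_{j_s}>p_{j_0}$. Its *shift* is $\sum_t\varepsilon_{j_t}z_t$, where $z_t=n(p_{j_t}-p_{j_{t+1}})=\tilde O(1)$ is read cyclically.

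W.o.p. each retained path carries at least $\delta\ell$ candidates and satisfies
$$\sum_{t<\ell}\sin^2(\omega z_t)\ge\delta\ell\min\{\omega^2,1\}\qquad(|\omega|\le n^{0.02}).\tag{7}$$
Indeed, $n/N$ lies between 1 and $C$ on $[1/2,1]$. So the numbers $np_j$ with $j$ middle fill an interval of length at least $1/2$, with at least $\delta n^{0.9}$ of them in every subinterval of length $n^{-0.1}$. By (2), each new step has conditional probability at least $\delta$ of landing on a middle index with $\sin^2(\omega z_t)\ge\delta\min\{\omega^2,1\}$. Chernoff bounds and a polynomially fine grid of $\omega$ give both assertions.

*Step 2: the law of a shift.* Condition on $(\xi,\xi',f)$. We show that a shift lies in a given interval $I\subseteq[-\sqrt\ell,\sqrt\ell]$, of length at least $n^{-0.01}$, with probability at least
$$|I|\big/(\sqrt\ell\log^Cn).\tag{8}$$
Since $\ell h_0=n^{-0.15}$, making the signs of a candidate fair changes probabilities by a factor $1+o(1)$.

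Fix a Schwartz function $\psi\le\mathbf 1_{[-1,1]}$ with positive integral and compactly supported Fourier transform. A small multiple of $(1-x^2)\phi(x)^2$ will do, with $\phi$ band-limited and concentrated near zero. For $\eta=n^{-0.01}/2$, the probability of a shift within $\eta$ of $w$ is at least
$$\frac\eta{2\pi}\int\hat\psi(\eta\omega)e^{-\mathrm i\omega w}\prod_t\cos(\omega z_t)\,d\omega.$$
By (7), the range $|\omega|>\ell^{-0.4}$ is negligible. On the remaining range the product is $(1+o(1))e^{-\Sigma\omega^2/2}$, where $\Sigma=\sum z_t^2$ lies between $\delta\ell$ and $\tilde O(\ell)$. The expression therefore equals
$$\eta\,\hat\psi(0)(2\pi\Sigma)^{-1/2}\big(e^{-w^2/2\Sigma}+o(1)\big).$$
Summing over disjoint subintervals of $I$ proves (8).

*Step 3: counting.* The paths of a batch have independent signs, and $m|I|/\sqrt\ell\ge n^{0.23}$. By Chernoff bounds, w.o.p. each batch has at least $m\sqrt\ell|I|/\log^Cn$ candidates with shift in $I$. This holds simultaneously for polynomially many intervals $I$.

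Now discard the candidates that meet $Z$ or any of at most $k$ given candidates. A path carrying a discarded candidate has $\ell$ indices in $Z$, or in the retained path of one of the given candidates. The paths of a batch are disjoint, so at most $(|Z|+4k\ell)/\ell=\tilde O(n^{0.2})$ of them are affected. This loses $\tilde O(\ell n^{0.2})$ candidates, a negligible fraction. Every group thus keeps at least $n\sqrt\ell|I|/(k\log^Cn)$ candidates with shift in $I$.

*Step 4: selection.* By (4), we need disjoint candidates avoiding $Z$ whose shifts add up to $n(1-h^2)(y-X_h)$, within $O(n^{-0.01})$. This target has modulus at most $n^{0.26}$, and a grid of targets suffices.

Use a new group at each stage. Its closing cells lie in columns not yet inspected, so their reduced costs are fresh independent exponentials. The cheapest available candidate with shift in $I$ therefore costs $\tilde O(k/(n\sqrt\ell|I|))$.

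While the remaining target exceeds $\sqrt\ell/2$ in modulus, take $I=\pm[\sqrt\ell/4,\sqrt\ell/2]$ with the sign of that target. This needs at most $4n^{0.11}<k-1$ stages, and costs $\tilde O(k^2/(n\ell))=\tilde O(n^{-1.06})$ in total. Finish with a grid interval of length $n^{-0.01}$ containing the remaining target, at cost $\tilde O(n^{-1.02})$. Rotating the optimum along the selected cycles gives $x$. □

### 4.3 Position and variance of the equilibrium

Define
$$r_0=\frac{\zeta(2)/2-\mathrm{Li}_2(1/2)}{\zeta(2)-\mathrm{Li}_2(1/2)}=0.22605\ldots,\qquad d=(1-r_0)(c_A^*-c_B^*)+r_0(c_{A|B}-c_{B|A}).$$
The variable $d$ is the imbalance that the four extreme costs prescribe, whereas $X_0$ is the imbalance of the global optimum.

**Proposition 10:** *Let $n_A=n_B$ and $\Gamma=\max_{|h|\le h_0}\{F(h)-F(0)-hd\}$. Then*
$$X(x^E)=d+\tilde O(1/n),\qquad \Pi=\Gamma+\tilde O(n^{-1.01})=\tilde O(n^{-0.95}).$$

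**Proof:** We argue w.o.p. Let $r\in[0,1]$ be the common ratio of $x^K$. Then $c_A(x^K)=(1-r)c_A^*+rc_{A|B}$, and similarly for B. By Proposition 5, $X(x^K)=\tilde O(n^{-1/2})$ and $X_{h_0}<X(x^K)<X_{-h_0}$.

Being undominated, $x^K$ minimises $T+h^*X$ for some $h^*$, and these inequalities force $|h^*|\le h_0$. Consequently,
$$T(x^K)=\max_{|h|\le h_0}\{F(h)-hX(x^K)\},\qquad 0\le T(x^K)-F(0)\le h_0|X_0-X(x^K)|=\tilde O(n^{-0.95}).$$
It follows in turn that $r=r_0+\tilde O(n^{-1/2})$, that $X(x^K)=d+\tilde O(1/n)$, and that $T(x^K)-F(0)=\Gamma+\tilde O(n^{-1.45})$.

Proposition 9 holds simultaneously on a grid of spacing $n^{-7}$. Let $h$ be the grid point nearest to $h^*$. The point $x^K$ is a convex combination of assignments optimal for $h^*$. Since $|X|\le n^3$, each of these has $\rho\le n^{-3}$ for $h$. Part (i) gives $|X(x^K)-X_h|\le n^{-0.74}$. Part (ii) then gives an assignment whose two costs are within $O(n^{-1.01})$ of those of $x^K$.

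Hence neither cost of $x^E$ exceeds that of $x^K$ by more than $O(n^{-1.01})$. The minimality of $T+h^*X$ at $x^K$ gives the matching lower bounds. □

**Proposition 11:** *If $n_A=n_B$, then $\limsup n\operatorname{Var}d\le1.86$, and*
$$\limsup n\operatorname{Var}c_A(x^E)\le0.908,\qquad \lim n\operatorname{Var}c_A(x_1)=\zeta(2)-\frac{\zeta(2)^2}4=0.968\ldots$$
*Both costs, once standardised, converge in law to a standard normal variable.*

**Proof:** Write $d=U_A-U_B$, with $U_A=(1-r_0)c_A^*+r_0c_{A|B}$. Condition on the two sets of machines used by the individual optima. The agents' matrices remain independent, and so do $U_A$ and $U_B$. By symmetry, their conditional means are the same function of the size of the intersection of the two sets. Hence $\operatorname{Cov}(U_A,U_B)\ge0$ and $\operatorname{Var}d\le2\operatorname{Var}U_A$.

To bound $\operatorname{Var}U_A$, we may fix the half of the machines that B leaves. The value $c_A^*$ is a symmetric function of $n$ independent, identically distributed columns. Conditioning on half of them retains a fraction $\binom{n/2}j/\binom nj\le1/2$ of the variance at each level $j\ge1$ of its Hoeffding decomposition, as in Dembo et al. (2001). Thus
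$$\operatorname{Cov}(c_A^*,c_{A|B})^2\le\tfrac12\operatorname{Var}c_A^*\operatorname{Var}c_{A|B}.$$
Proposition 5 now yields
$$\limsup n\operatorname{Var}d\le2\Big[0.63(1-r_0)^2+2\sigma^2r_0^2+2r_0(1-r_0)\sqrt{0.63\,\sigma^2}\Big]<1.86.$$

Finally, $2c_A(x_1)=T(x_1)+X_0$ and $2c_A(x^E)=T(x_1)+d+\tilde O(n^{-0.95})$. Exchanging the agents preserves $T(x_1)$ and changes the signs of $X_0$ and $d$, so both covariances vanish. The two scaled variances are therefore $(\sigma^2+\tau^2)/4+o(1)$ and $(\sigma^2+n\operatorname{Var}d)/4+o(1)$. Normality follows from Proposition 7. □

### 4.4 The law of the price

We can now prove the main result. The variance reduction supplies the lower bound: since $d$ fluctuates less than $X_0$, the two imbalances cannot agree.

**Proposition 12:** *Let $n_A=n_B=n/2$, with independent mean-one exponential costs, and put $D=X_0-d$. Then*
$$\mathbb E\left|\,\Pi-\frac{D^2}{4\zeta(2)-4\zeta(3)}\right|=o(1/n).\tag{9}$$
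*Moreover, $0.004\le n\,\mathbb E\Pi\le4.5$ for all large $n$, and $\Pi/\mathbb E\Pi$ converges in law to a chi-squared variable with one degree of freedom.*

**Proof:** For $h=t/\sqrt n$, put
$$\Lambda_n(t)=n[F(h)-F(0)-hX_0]=t\sqrt n\,(Q_h-X_0).$$
For fixed $t$, the mean of $\Lambda_n(t)$ tends to $-\sigma^2t^2/4$ by Proposition 5(iii), and its variance tends to zero by Proposition 6. The functions $\Lambda_n$ are concave, so they converge in probability uniformly on compact sets. Since $\sqrt nD$ is tight, concavity also confines the maximiser below to a tight range. Therefore
$$n\Gamma=\max_{|t|\le n^{0.05}}\{\Lambda_n(t)+t\sqrt nD\}=\frac{nD^2}{\sigma^2}+o(1)\quad\text{in probability}.$$

To pass to means, use the monotonicity of $X_h$ to write
$$\Gamma=\int_0^{h_0}\big[(X_h-d)_++(d-X_{-h})_+\big]\,dh.$$
By Proposition 5, $R=X_h-d+\sigma^2h/2$ has $\|R\|_6=O(n^{-1/2})$. Also $(X_h-d)_+\le\min\{|R|,\,C|R|^3/h^2\}$, and the other term is symmetric. So the integrand has $L^2$ norm at most $Cn^{-1/2}/(1+nh^2)$, and $\|n\Gamma\|_2=O(1)$. Since $\|nD^2\|_2=O(1)$ as well, the convergence holds in $L^1$. Proposition 10 gives (9).

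By symmetry, $\mathbb ED=0$. By Propositions 5 and 11 and the triangle inequality, the limit points of $\sqrt{n\operatorname{Var}D}$ lie between $\tau-\sqrt{1.86}>0.086$ and $\tau+\sqrt{1.86}<2.82$. With (9), this gives the bounds on $n\mathbb E\Pi$.

By Proposition 7, $D/\sqrt{\operatorname{Var}D}$ converges to a standard normal variable. By (9), its square differs from $\Pi/\mathbb E\Pi$ by $o(1)$ in probability. □

## 5 Comparison with computational experience

Felici et al. (2009, Tables 3 and 4) draw uniform costs from $(0,R)$, apparently with equal agents. Our propositions do not cover that distribution, so the comparison is only indicative. After division by $R$, their costs have the same density at zero as ours. Their averages give the following values of $n\Pi/R$.

| $n$ | 50 | 100 | 150 | 200 |
|---|---|---|---|---|
| $R=4n$ | 1.38 | 1.25 | 1.33 | 1.26 |
| $R=8n$ | 1.45 | 1.52 | 1.35 | 1.36 |

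The values are nearly constant, as Proposition 12 suggests.

For $n=200$, their standard deviations multiplied by $\sqrt n/R$ range from 0.92 to 0.98 at the global optimum, against our limit of 0.984. At the equilibrium they range from 0.79 to 0.85, against our upper bound of 0.953.

## 6 Conclusions and future works

With exponential costs, the equilibrium between agents with unequal shares favours the larger one and has a positive limiting price. Between equal agents it removes a fixed fraction of each agent's variance, at an expected price of order $1/n$. That price is asymptotically the squared correction to the imbalance, divided by the same constant $4\zeta(2)-4\zeta(3)$ that governs the variance of the optimum.

We have not proved that $n\mathbb E\Pi$ converges, and our numerical bounds on it are far apart. By (9), finding its limit amounts to finding that of $n\operatorname{Var}D$. Other cost distributions and more than two agents are also left open.
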